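# A short proof of an approximation bound with a fixed number of solutions for some biobjective maximization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider biobjective maximization problems with finitely many feasible solutions and nonnegative values, in which any two distant solutions can be combined into a balanced one. Under a precise form of this hypothesis, Bazgan, Gourvès and Monnot proved that $p$ solutions approximate the Pareto set within the ratio $\rho\in(0,1)$ defined by $\rho^p+\rho^{\lceil p/2\rceil}=1$. We give a short proof of their theorem, based on a classical greedy procedure. It needs no rescaling, no subdivision of the objective space and no case distinction. We also show that the hypothesis alone does not imply any better ratio.

## 1 Introduction

When solutions are compared on two objectives, the set of best compromises, or Pareto set, may be exponentially large. It is then natural to replace it by a few solutions such that every feasible solution is matched by one of them, up to a factor $\rho\le 1$, on both objectives. Papadimitriou and Yannakakis [7] showed under mild assumptions that polynomially many solutions suffice for every fixed $\rho<1$. In general, however, the number needed grows with the instance.

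Bazgan, Gourvès and Monnot [2] (see [1] for a preliminary version) found a condition that removes this dependence. The condition, recalled below as Property 1, asks that two solutions, each poor on the objective of the other, can be replaced by one solution that is good on both. They verified it for nonnegative symmetric submodular functions, and hence for MAX CUT, MAX SET SPLITTING and MAX PARTITION. Their main result [2, Theorem 1] states that, under Property 1, $p$ solutions achieve the ratio $\rho$ given by $\rho^p+\rho^{\lceil p/2\rceil}=1$.

In this paper we give a simpler proof of that theorem, with the same ratio for every $p$. The only earlier proof we know is that of Bazgan, Gourvès and Monnot. It rescales the objectives so that their optima coincide and divides the objective space into two families of $p+1$ strips. It then uses one of two different constructions, according to the position of the single-objective optima. Odd values of $p$ are treated in detail, and even values by analogy.

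We use a single construction for all instances and all $p$, and we look at what would happen if it failed. If $p$ greedy steps are not enough, they produce a chain of $p+1$ solutions in which no two consecutive members have a common approximation. Property 1, applied to the two ends of the chain, gives a common approximation of a pair in the middle, which is a contradiction. The same argument proves the variant for a weaker hypothesis [2, Theorem 2]. The chain also suggests an instance on which both theorems are tight.

Several earlier works study approximate Pareto sets of minimum size for a given instance [3, 5, 6, 8]. Our greedy procedure is taken from this literature. It is stated by Diakonikolas and Yannakakis [5, Section 3.2.1], following similar procedures of Koltun and Papadimitriou [6] and Vassilvitskii and Yannakakis [8], and it is known to return a smallest approximate Pareto set. We do not use that fact. The idea of invoking Property 1 with parameter $\rho^p$ comes from [2]. What we add is to invoke it on the ends of the greedy chain, which makes the strips and the cases unnecessary. One can also mention Bringmann and Friedrich [4], who bound the ratio attainable with a given number of points on an arbitrary front, with constants that depend on the front.

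Section 2 fixes the notation. Section 3 contains the proof and its consequences, Section 4 gives the tight instance, and Section 5 concludes. No proof relies on an outside result.

## 2 Preliminaries on biobjective optimization and approximation

An instance of a biobjective maximization problem $\Pi$ consists of a finite nonempty set $X$ of feasible solutions and two functions $w_1,w_2:X\to\mathbb{R}_{\ge0}$. We assume nothing else about these functions. In particular, the scaling hypothesis made in [2] is not required.

Let $0<\rho\le1$. A solution $x$ is a *$\rho$-approximation* of a solution $y$ if
$$w_1(x)\ge\rho\,w_1(y)\quad\text{and}\quad w_2(x)\ge\rho\,w_2(y).$$
When $\rho$ is fixed, we simply say that $x$ *covers* $y$. A set $P\subseteq X$ is a *$\rho$-approximate Pareto set* if every solution in $X$ is covered by a member of $P$. The problem $\Pi$ *admits* such a set with at most $p$ solutions if each of its instances has one.

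## 3 Approximation with a given number of solutions by a greedy procedure

In this section we prove the two theorems of [2] on approximation with $p$ solutions. The first concerns problems in which every instance has the following property.

**Property 1** ([2]) *Whenever $S_1,S_2\in X$ and $\alpha\in(0,1]$ satisfy*
$$w_1(S_2)<\alpha\,w_1(S_1)\quad\text{and}\quad w_2(S_1)<\alpha\,w_2(S_2),$$
*some $S_3\in X$ satisfies*
$$w_1(S_3)>(1-\alpha)\,w_1(S_1)\quad\text{and}\quad w_2(S_3)>(1-\alpha)\,w_2(S_2).$$

For an integer $p\ge1$, put $\ell=\lceil p/2\rceil$ and let $\rho_p$ be the unique root in $(0,1)$ of
$$\rho^p+\rho^\ell=1. \tag{1}$$
Thus $\rho_1=\frac12$ and $\rho_{2\ell}=\big(\frac{\sqrt5-1}{2}\big)^{1/\ell}$. The ratios called $\beta_\ell$ and $\alpha_\ell$ in [2] are exactly $\rho_{2\ell-1}$ and $\rho_{2\ell}$.

**Theorem 1** ([2, Theorem 1]) *For every integer $p\ge1$, a problem satisfying Property 1 admits a $\rho_p$-approximate Pareto set with at most $p$ solutions.*

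**Proof:** Let $\rho=\rho_p$. For $i=0,1,\dots$, as long as some solution is covered by none of $x_0,\dots,x_{i-1}$,

- let $y_i$ maximize $w_1$ among these uncovered solutions;
- let $x_i$ maximize $w_2$ among all $z\in X$ with $w_1(z)\ge\rho\,w_1(y_i)$.

It suffices to show that the procedure stops before choosing $y_p$. Suppose it does not, and write $a_i=w_1(y_i)$ and $b_i=w_2(y_i)$.

Let $1\le i\le p$. Since $y_i$ was a candidate when $y_{i-1}$ was chosen, we have $w_1(x_{i-1})\ge\rho a_{i-1}\ge\rho a_i$. But $x_{i-1}$ does not cover $y_i$, so $w_2(x_{i-1})<\rho b_i$. By the choice of $x_{i-1}$,
$$\text{no } z\in X \text{ has both } w_1(z)\ge\rho a_{i-1} \text{ and } w_2(z)\ge\rho b_i. \tag{2}$$
Taking $z=y_i$ and then $z=y_{i-1}$ in (2), we get
$$a_i<\rho a_{i-1}\quad\text{and}\quad b_{i-1}<\rho b_i. \tag{3}$$

Hence $a_p<\rho^pa_0$ and $b_0<\rho^pb_p$. So Property 1 applies to $S_1=y_0$, $S_2=y_p$ and $\alpha=\rho^p$, and $1-\alpha=\rho^\ell$ by (1). Using (3) and $\ell\le p-\ell+1$, we see that the resulting solution $S_3$ satisfies
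$$w_1(S_3)>\rho^\ell a_0\ge\rho a_{\ell-1}\quad\text{and}\quad w_2(S_3)>\rho^\ell b_p\ge\rho^{p-\ell+1}b_p\ge\rho b_\ell .$$
This contradicts (2) for $i=\ell$. $\square$

The $O(1/\varepsilon)$ bound of [2, Corollary 1] follows as it does there. We state it with an explicit constant.

**Corollary 1** *For every $\varepsilon\in(0,1)$, a problem satisfying Property 1 admits a $(1-\varepsilon)$-approximate Pareto set with fewer than $\frac1\varepsilon+2$ solutions.*

**Proof:** Apply Theorem 1 with $p=2\ell$ and $\ell=\lceil\frac1{2\varepsilon}\rceil$, so that $p<\frac1\varepsilon+2$. Since $\frac{\sqrt5-1}{2}>e^{-1/2}$, we have $\rho_p>e^{-1/(2\ell)}\ge1-\frac1{2\ell}\ge1-\varepsilon$. $\square$

To treat MAX MATCHING under the triangle inequality, Bazgan, Gourvès and Monnot introduced a weaker hypothesis. It depends on a constant $c\in(0,1]$, and Property 1 is the case $c=1$.

**Property 2** ([2]) *The statement of Property 1 holds with the factor $c-\alpha$ in place of $1-\alpha$.*

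Let $\rho_{p,c}$ be the unique root in $(0,1)$ of $\rho^p+\rho^\ell=c$, where again $\ell=\lceil p/2\rceil$. The ratios called $\delta_\ell$ and $\gamma_\ell$ in [2] are $\rho_{2\ell-1,c}$ and $\rho_{2\ell,c}$.

**Theorem 2** ([2, Theorem 2]) *For every integer $p\ge1$, a problem satisfying Property 2 with constant $c$ admits a $\rho_{p,c}$-approximate Pareto set with at most $p$ solutions.*

**Proof:** The derivation of (2) and (3) is valid for any $\rho\in(0,1)$. For $\rho=\rho_{p,c}$ and $\alpha=\rho^p$, Property 2 provides $S_3$ with the factor $c-\alpha=\rho^\ell$. The last display in the proof of Theorem 1 is therefore unchanged, and it again contradicts (2). $\square$

## 4 Tightness of the approximation ratios

In this section we show that the hypotheses of Theorems 1 and 2 imply no larger ratio. The instance is the geometric chain obtained by turning the inequalities (3) into equalities.

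**Proposition 1** *Let $p\ge1$ be an integer and let $c\in(0,1]$. There is an instance that satisfies Property 2 with constant $c$ and has no $\rho'$-approximate Pareto set with at most $p$ solutions for any $\rho'>\rho_{p,c}$.*

**Proof:** Let $\rho=\rho_{p,c}$ and $X=\{s_0,\dots,s_p\}$, with $w_1(s_i)=\rho^i$ and $w_2(s_i)=\rho^{p-i}$.

Suppose that $S_1=s_i$, $S_2=s_j$ and $\alpha$ satisfy the premise of Property 2. Then $\rho^{j-i}<\alpha\le1$, so $i<j$ and $\alpha>\rho^p$. Take $S_3=s_m$ with $m=\lfloor(i+j)/2\rfloor$. Both $m-i$ and $j-m$ are at most $\ell$. Hence the ratios
$$\frac{w_1(S_3)}{w_1(S_1)}=\rho^{m-i}\quad\text{and}\quad\frac{w_2(S_3)}{w_2(S_2)}=\rho^{j-m}$$
are at least $\rho^\ell=c-\rho^p>c-\alpha$, and Property 2 holds.

A set of at most $p$ solutions omits some $s_i$. We have $w_1(s_j)\le\rho\,w_1(s_i)$ for $j>i$, and $w_2(s_j)\le\rho\,w_2(s_i)$ for $j<i$. Since all values are positive, no member of the set is a $\rho'$-approximation of $s_i$ when $\rho'>\rho$. $\square$

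## 5 Conclusion

We have derived the bound of Bazgan, Gourvès and Monnot from one observation on the greedy procedure, statement (2), and one application of their property. As in [2], Theorems 1 and 2 are existence results. The procedure solves constrained single-objective problems exactly, and these may be NP-hard. The results of [2] on polynomial time approximation with one solution do not depend on these theorems, and we have not revisited them.

Proposition 1 concerns the whole class of instances satisfying Property 1 or Property 2. A particular problem such as Biobjective MAX CUT may allow better ratios for some $p\ge2$, but a proof would have to use more than Property 1.
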